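# Generalized linear models under distribution uncertainty with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider canonical generalized linear models of fixed dimension in which a bounded intercept and the covariate law are constant on unknown consecutive groups of size at least $m$. Each change may depend on earlier observations, as Peng's notion of independence permits. Without this feedback, $m=2$ suffices for root-$n$ estimation of the regression coefficients, under rank and moment conditions on the covariates. With feedback, we construct an estimator that uses $m$ and has error of order at most $n^{-1/2}+(nm)^{-1/3}+m^{-3/2}\sqrt{\log(2m)}$. For every canonical model with natural parameter space $\mathbb R$, and for $m=\lfloor n^\alpha\rfloor$, we show that the minimax error is $n^{-\min\{1/2,\,(1+\alpha)/3,\,3\alpha/2\}+o(1)}$, provided the covariate laws include the small exponential tilts of a compactly supported law. For logistic regression with i.i.d. covariates, the root-$n$ rate is attainable exactly when $m\gtrsim\sqrt n$. With a single binary covariate, the logistic slope is not identified for any fixed $m$. The risk lower bounds hold even when the group boundaries are nonrandom.

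## 1 Introduction

The coefficients of a generalized linear model (GLM) are often stable while its intercept moves from one period to the next. Fitting a separate intercept to each period leads to the incidental parameters problem of Neyman and Scott (1948). When the periods are known and the link is canonical, conditional likelihood solves this problem (Andersen, 1970). In practice the periods may be unknown, and the changes may be reactions to the data. A lender who observes a run of defaults may tighten screening, which alters both the baseline risk and the mix of borrowers. We call this dependence *feedback*.

Feedback is built into the theory of sublinear expectation (Peng, 2019). There, $Y$ is independent of $X$ if
$$\hat{\mathbb E}[\varphi(X,Y)]=\hat{\mathbb E}\big[\hat{\mathbb E}[\varphi(x,Y)]_{x=X}\big]$$
for all test functions $\varphi$. The set of possible laws of $Y$ does not depend on $X$, but the law selected from that set may.

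Motivated by this theory, Li and Yang (2026a) studied linear regression with an intercept that is constant on unknown groups. Li and Yang (2026b) treated GLMs and proved root-$n$ asymptotic normality of a Firth-corrected estimator. Their theorem assumes classically independent observations and i.i.d. covariates. It also uses windows much longer than $n^{1/4}$ that never straddle a change point. They note that their analysis is not carried out in Peng's framework. This leaves a basic question: when the boundaries are unknown and the groups are independent in Peng's sense, how well can the coefficients be estimated?

We answer it in terms of the minimal group size $m$. If the boundaries are known, or if there is no feedback, then $m=2$ gives the root-$n$ rate. Unknown boundaries and feedback together produce three regimes.

| Group size $m=n^\alpha$ | Minimax error, up to $n^{o(1)}$ |
|---|---|
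| $1/2\le\alpha\le1$ | $n^{-1/2}$ |
| $2/7\le\alpha\le1/2$ | $(nm)^{-1/3}$ |
| $0<\alpha\le2/7$ | $m^{-3/2}$ |

The table holds for linear, logistic, Poisson and all other canonical models of Section 2, when a compactly supported covariate law may be slightly tilted between groups. In logistic regression, feedback to the intercept alone already rules out the root-$n$ rate when $m=o(\sqrt n)$. With one i.i.d. binary covariate it produces all three regimes.

Several ideas used here come from earlier work. Our criterion is a weighted form of the pairwise conditional likelihood of Liang and Qin (2000). The result without feedback adapts the cancellation between lags used for variance estimation by Müller and Stadtmüller (1999) and Hao, Niu and Xiao (2023). One lower bound uses a linear change of basis between hidden Markov models, as in Ito, Amari and Kobayashi (1992). Another approximates a score by mixture directions, a known source of information loss (Ishwaran, 1999).

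Change times that depend on the observations appear in sequential detection (Ritov, 1990; Moustakides, 2008). Bonhomme, Dano and Graham (2023) show that feedback to covariates within known groups can destroy identification in binary panels. We know of no earlier minimax theory for a common coefficient under feedback between unknown groups.

Section 2 defines the model and Section 3 the estimator. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Background and model setup

### 2.1 Preliminaries on generalized linear models

Let
$$p_\theta(y)=\exp\{\theta y-b(\theta)\},\qquad\theta\in\mathbb R,\tag{1}$$
be probability densities with respect to a fixed measure on $\mathbb R$, with $b''>0$. A known dispersion parameter can be absorbed by rescaling $y$. The coefficient vector $\beta$ lies in a compact convex set $\mathcal B\subset\mathbb R^p$ with nonempty interior. The intercept $\nu$ lies in $[\underline\beta_0,\overline\beta_0]$, where $\underline\beta_0<\overline\beta_0$.

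Let $\mathcal X$ be a set of covariate laws. A *regime* is a pair $\gamma=(F,\nu)\in\mathcal X\times[\underline\beta_0,\overline\beta_0]$. We write $P_{\beta,\gamma}$ for the law of $z=(x,y)$ when
$$x\sim F,\qquad y\mid x\sim p_{x^\top\beta+\nu}.$$
Taking $\mathcal X=\{F\}$ gives i.i.d. covariates. Throughout, $\sigma(t)=1/(1+e^{-t})$, $n\ge3$ and $1\le m\le n$. The constants $c,C>0$ may change from line to line but do not depend on $n$ or $m$.

### 2.2 Distribution uncertainty with feedback

**Assumption 1.** The observations $z_1,\dots,z_n$ are adapted to a filtration $(\mathcal F_i)$. There are unobserved $\mathcal F_{i-1}$-measurable regimes $\gamma_i$ such that $z_i$ has conditional law $P_{\beta,\gamma_i}$ given $\mathcal F_{i-1}$. Any two *change points*, meaning indices $i\ge2$ with $\gamma_i\ne\gamma_{i-1}$, differ by at least $m$.

The first and last groups may be cut short by the observation period. Let $\mathcal P_{n,m}(\beta)$ be the set of laws of the data under Assumption 1.

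We also use the subclass $\mathcal P^{\rm fix}_{n,m}(\beta)$ in which changes can occur only on a nonrandom, unknown set of *boundaries* spaced at least $m$ apart. Successive groups may share a regime. This is the $k$-sample structure of Li and Yang (2026b), with the regime of each sample selected after the earlier samples have been seen.

The minimax risk is
$$\mathcal R_{n,m}=\inf_{\hat\beta}\ \sup_{\beta\in\mathcal B}\ \sup_{P\in\mathcal P_{n,m}(\beta)}\mathbb E_P\|\hat\beta-\beta\|.$$
Define $\mathcal R^{\rm fix}_{n,m}\le\mathcal R_{n,m}$ in the same way from the subclass.

## 3 Methodology

### 3.1 Likelihood function

For observations $z=(x,y)$ and $z'=(x',y')$, put
$$d=(y-y')(x-x'),\qquad\omega=\exp(-\|z\|^2-\|z'\|^2).$$
Suppose they are independent draws from one regime and $y\ne y'$. Given $x,x'$ and the unordered responses, the observed assignment of responses has probability $\sigma(\beta^\top d)$, whatever the regime. The weight $\omega$ is the same for both assignments.

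For a family $S$ of disjoint pairs $(i,i+1)$, let $\hat\beta_S$ be the maximizer of smallest norm over $\mathcal B$ of the concave function
$$l_S(\beta)=\sum_{(i,i+1)\in S}\omega(z_i,z_{i+1})\log\sigma\{\beta^\top d(z_i,z_{i+1})\}.$$
The score of one pair is $\psi_\beta(z,z')=\omega\,d\,\sigma(-\beta^\top d)$.

### 3.2 Our approach: conditional likelihood with certified blocks

A pair that contains a change point has a biased score. Discarding pairs because later data reveal a change can introduce selection bias, since the change may have been triggered by those pairs. We use detected changes differently: after a change, no further change can occur for $m$ steps.

For $m<8$, return any fixed point of $\mathcal B$. For $m\ge8$, set
$$w=2\lfloor m/8\rfloor,\qquad T=\lfloor n/w\rfloor,\qquad\tau=\sqrt{32(p+2)\log(w+1)/w},$$
$$M=\big\lceil n\{(nm)^{-1/3}+m^{-3/2}\}\big\rceil.$$
Let $d_{\rm K}(P,Q)$ be the supremum distance between the distribution functions of two laws on $\mathbb R^{p+1}$.

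**Step 1. Certifying blocks.** For $1\le j\le T$, let $\hat P_j$ be the empirical law of the block $B_j=\{(j-1)w+1,\dots,jw\}$. Call a block $B_j$ with $j\ge4$ *certified* if
$$d_{\rm K}(\hat P_{j-3},\hat P_{j-1})>2\tau .$$

**Step 2. Estimating $\beta$.** If at least $M$ blocks are certified, keep the first $M$ of them. Otherwise keep all $T$ blocks. Split each kept block into $w/2$ consecutive pairs, call this family $S$, and set $\hat\beta_{\rm CB}=\hat\beta_S$.

The procedure uses only the data, $m$ and $\mathcal B$.

## 4 Theory

We impose one condition on the covariates.

**Assumption 2.** There is $\kappa>0$ such that $\mathrm{Var}_F(x)\succeq\kappa I$ and $\mathbb E_F\|x\|^3\le1/\kappa$ for all $F\in\mathcal X$.

Neither unknown boundaries nor feedback affects the rate on its own.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $m\ge2$. In each of the following cases, some estimator has risk at most $Cn^{-1/2}$:*

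*(i) the regimes are nonrandom and the change points are unknown;*

*(ii) the law belongs to $\mathcal P^{\rm fix}_{n,m}(\beta)$ and its boundaries are known.*

We next allow both at once.

**Theorem 1 (Risk of $\hat\beta_{\rm CB}$).** *Under Assumption 2, uniformly over $\beta\in\mathcal B$ and $P\in\mathcal P_{n,m}(\beta)$,*
$$\mathbb E_P\|\hat\beta_{\rm CB}-\beta\|\le C\left\{n^{-1/2}+(nm)^{-1/3}+m^{-3/2}\sqrt{\log(2m)}\right\}.$$

Each of the three terms is needed, whatever the response family.

**Theorem 2 (Minimax exponent).** *Let Assumption 2 hold. Suppose that, for some law $F$ with bounded support, $\mathcal X$ contains the tilts $F_s(dx)\propto e^{sx_1}F(dx)$ for all $s$ near zero, where $x_1$ is the first coordinate. Fix $\alpha\in(0,1]$ and let $m=\lfloor n^\alpha\rfloor$. Then, for every family (1), both $\mathcal R_{n,m}$ and $\mathcal R^{\rm fix}_{n,m}$ equal*
$$n^{-e(\alpha)+o(1)},\qquad e(\alpha)=\min\Big\{\frac12,\ \frac{1+\alpha}3,\ \frac{3\alpha}2\Big\}.$$

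**Remark 1.** The two new terms have the following explanation. If there are $k$ large jumps, using all the data gives bias of order $k/n$. Using only the safe data after each jump gives noise of order $(km)^{-1/2}$. The worst $k$ balances these at $(nm)^{-1/3}$. Jumps of size $m^{-1/2}$ cannot be detected reliably, and $n/m$ of them give bias of order $m^{-3/2}$.

**Remark 2.** A statement covering all families needs some variation in the covariate law. In linear regression with $\mathcal X=\{F\}$, the terms $(x_i-\mathbb Ex_i)(y_i-x_i^\top\beta)$ are martingale differences. Pooled least squares is then root-$n$ consistent for every $m$.

In logistic regression no such variation is needed, and the bounds are sharper.

**Theorem 3 (Logistic regression with i.i.d. covariates).** *Let the response be Bernoulli, and let $\mathcal X=\{F\}$ satisfy Assumption 2.*

*(i) If $m=o(\sqrt n)$, then $\sqrt n\,\mathcal R^{\rm fix}_{n,m}\to\infty$. Hence each of $\mathcal R_{n,m}$ and $\mathcal R^{\rm fix}_{n,m}$ is $O(n^{-1/2})$ if and only if $\liminf m/\sqrt n>0$.*

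*(ii) If $F$ has finite support, then $\mathcal R^{\rm fix}_{n,m}\ge c\{n^{-1/2}+(nm)^{-1/3}\}$. This is the exact order of both risks when $m\ge n^{2/7}(\log n)^{3/7}$.*

*(iii) If $p=1$ and $F$ is a Bernoulli law, then also*
$$\mathcal R^{\rm fix}_{n,m}\ge\frac{c}{m^{3/2}\sqrt{\min(m,\log n)}}.$$
*Moreover, for every $m$ there are slopes with $|\beta-\beta'|\ge cm^{-2}$ such that $\mathcal P_{n,m}(\beta)\cap\mathcal P_{n,m}(\beta')\ne\emptyset$ for all $n$.*

**Remark 3.** Part (iii) covers a randomized trial with a binary outcome. If the baseline risk reacts to past outcomes, no fixed lower bound on the time between changes identifies the conditional odds ratio.

## 5 Conclusion

Peng's independence changes the group size needed for root-$n$ estimation. For logistic regression with unknown boundaries, it rises from $2$ to order $\sqrt n$. When the covariate law can also be tilted, all families (1) share the same minimax exponent, with elbows at $m=n^{2/7}$ and $m=n^{1/2}$. The certified-block estimator attains this exponent.

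Three questions remain. Theorem 2 does not determine the $n^{o(1)}$ factor, and for short groups Theorems 1 and 3 leave a gap of at most a factor $\log n$. For logistic regression with one fixed continuous covariate law, we have found the root-$n$ threshold but not the rate below it. Finally, our estimator takes $m$ as given, and we have not studied adaptation to it.

## A Proofs

### A.1 Upper bounds

Let $\beta^*$ be the true coefficient. Write $P_\gamma=P_{\beta^*,\gamma}$ and $\Psi(\beta,\gamma)=\iint\psi_\beta\,dP_\gamma\,dP_\gamma$. For a smooth function $V$ on a fixed cube containing $\mathcal B$, the fundamental theorem of calculus in each coordinate gives
$$\sup_\beta\|V(\beta)\|\le C\sum_{\iota\in\{0,1\}^p}\int\|\partial^\iota V(\beta)\|\,d\beta.\tag{2}$$
Because of the weight $\omega$, each derivative $\partial^\iota_\beta\psi_\beta$ is uniformly bounded.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

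*(i) For every regime, $\Psi(\beta^*,\gamma)=0$ and $(\beta^*-\beta)^\top\Psi(\beta,\gamma)\ge c\|\beta-\beta^*\|^2$ on $\mathcal B$.*

*(ii) Fix a family of disjoint pairs $(i,i+1)$. Let $S$ be a random subfamily with at most $N$ members, such that $\{(i,i+1)\in S\}\in\mathcal F_{i-1}$. There is $U\ge0$ with $\mathbb EU\le C\sqrt N$ such that, on $\{|S|=N\}$,*
$$\|\hat\beta_S-\beta^*\|\le\frac CN\Big\{U+\sum_{(i,i+1)\in S}d_{\rm K}(P_{\gamma_i},P_{\gamma_{i+1}})\Big\}.$$

*Proof.* (i) Swapping the responses changes $d$ to $-d$. Averaging over the two assignments gives
$$\Psi(\beta,\gamma)=\mathbb E\big[\omega\,d\,\{\sigma(\beta^{*\top}d)-\sigma(\beta^\top d)\}\big].$$
With $R=\max_{\mathcal B}\|\beta\|$ and $v=\beta^*-\beta$, it follows that
$$v^\top\Psi\ge\mathbb E\big[\omega\,\sigma'(R\|d\|)(y-y')^2\{v^\top(x-x')\}^2\big].$$
Assumption 2 gives $\mathbb E\{v^\top(x-x')\}^2\ge2\kappa\|v\|^2$. By the third moment bound, the event $\max(\|x\|,\|x'\|)>8/\kappa^2$ contributes at most $\kappa\|v\|^2$ to this expectation. On the complement, $\mathbb E[\omega\,\sigma'(R\|d\|)(y-y')^2\mid x,x']$ is a positive continuous function of $(x,x',\beta^*,\nu)$ on a compact set. It is therefore bounded below, which proves (i).

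(ii) Write $\psi_\beta(z_i,z_{i+1})=\Psi(\beta,\gamma_i)+\rho_i(\beta)+\xi_i(\beta)$, where
$$\rho_i(\beta)=\int\psi_\beta(z_i,\cdot)\,d(P_{\gamma_{i+1}}-P_{\gamma_i}).$$
Conditioning on $\mathcal F_i$ and then on $\mathcal F_{i-1}$ shows that $\mathbb E[\xi_i\mid\mathcal F_{i-1}]=0$. The same holds for its derivatives in $\beta$. Orthogonality of martingale differences and (2) show that $U=\sup_\beta\|\sum_S\xi_i\|$ has mean at most $C\sqrt N$.

For $\phi=\psi_\beta(z,\cdot)$ we have
$$\phi(z')=(-1)^{p+1}\int\mathbf 1\{z'\le u\}\,\partial_1\cdots\partial_{p+1}\phi(u)\,du,$$
with the inequality read coordinatewise. The Gaussian weight bounds the $L^1$ norm of this derivative uniformly in $z$ and $\beta\in\mathcal B$. Hence $\|\rho_i\|\le Cd_{\rm K}(P_{\gamma_i},P_{\gamma_{i+1}})$.

Since $\mathcal B$ is convex, $(\beta^*-\hat\beta_S)^\top\nabla l_S(\hat\beta_S)\le0$. Inserting the decomposition and applying (i) proves (ii). ∎

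**Proof of Proposition 1.** (i) Let $\hat\beta$ minimize $\|V(\beta)\|$ over $\mathcal B$, where
$$V(\beta)=\sum_{i=1}^{n-2}\{\psi_\beta(z_i,z_{i+1})+\psi_\beta(z_{i+1},z_{i+2})-\psi_\beta(z_i,z_{i+2})\}.$$
As $m\ge2$, the regime $\gamma_{i+1}$ equals $\gamma_i$ or $\gamma_{i+2}$. In either case two of the three expectations cancel, and the $i$th summand has mean $\Psi(\beta,\gamma_{i+1})$. Lemma 1(i) gives
$$c(n-2)\|\hat\beta-\beta^*\|\le2\sup_\beta\|V-\mathbb EV\|.$$
The summands are 2-dependent, so by (2) the right side has mean at most $C\sqrt n$.

(ii) There are at least $(n-2)/3$ disjoint consecutive pairs lying within groups. Apply Lemma 1(ii) to them. ∎

**Proof of Theorem 1.** For $m<8$ the bound follows from compactness of $\mathcal B$. Otherwise $m/8\le w\le m/4$, so four consecutive blocks contain at most one change point. Let $D_j$ be the sum of $d_{\rm K}(P_{\gamma_i},P_{\gamma_{i+1}})$ over the pairs in $B_j$. At most one term is nonzero, so $D_j\le1$.

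Call $B_j$ *bad* if it has a constant regime $\gamma$ and $d_{\rm K}(\hat P_j,P_\gamma)>\tau$. To bound the probability of this event, let $\gamma$ be the first regime of the block. Replace each observation of the block drawn under another regime by a fresh draw from $P_\gamma$. The modified block is conditionally i.i.d., and it equals the original block when the regime is constant.

The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5) states that, for $w$ i.i.d. draws, the uniform deviation over a class of sets exceeds $\tau$ with probability at most $8s(w)e^{-w\tau^2/32}$. Here $s(w)$ is the shatter coefficient, which is at most $(w+1)^{p+1}$ for orthants. Each block is therefore bad with probability at most $8/(w+1)$. The number $Z$ of bad blocks satisfies $\mathbb EZ\le Cn/m^2$.

Suppose $B_j$ is certified and $D_j>0$. Then $B_{j-3}$ and $B_{j-1}$ share one constant regime, so one of them is bad. Thus
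$$\sum_{j\text{ certified}}D_j\le2Z.$$

Suppose next that $2\le j\le T-2$ and $D_j>4\tau$. The blocks $B_{j-1}$ and $B_{j+1}$ have constant regimes whose laws are at distance $D_j$. Either one of them is bad or $B_{j+2}$ is certified. When fewer than $M$ blocks are certified, this gives
$$\sum_{j=1}^TD_j\le3+M+2Z+4\tau T.$$

Apply Lemma 1(ii) once to all blocks, and once to the first $M$ certified blocks, or all certified blocks if there are fewer. The second family is allowed because certification uses only earlier blocks. Adding the contributions of the two cases of Step 2 gives
$$\mathbb E\|\hat\beta_{\rm CB}-\beta^*\|\le C\Big\{\frac1{\sqrt n}+\frac{M+\mathbb EZ+\tau T}{n}+\frac1{\sqrt{Mw}}+\frac{\mathbb EZ}{Mw}\Big\}.$$
Finally, $Mw\ge\frac18\max\{(nm)^{2/3},nm^{-1/2}\}$ and $\tau T/n\le Cm^{-3/2}\sqrt{\log m}$. Substituting these bounds and the definition of $M$ proves the theorem. ∎

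### A.2 Three constructions

Lemmas 2–4 do not use the GLM form of the densities. Let $\mathcal H_i$ be generated by $(\gamma_j,z_j)_{j\le i}$. Call a process satisfying Assumption 1 *slow* if it uses finitely many regimes and
$$P(\gamma_i\ne\gamma_{i-1}\mid\mathcal H_{i-1})\le\frac1{4m}\quad\text{for all }i\ge2.$$
The first lemma shows that the boundaries of a slow process can be drawn in advance.

**Lemma 2.** *The law of the data under a slow process with coefficient $\beta$ is a mixture of members of $\mathcal P^{\rm fix}_{n,m}(\beta)$.*

*Proof.* Let $W_i=\{j\ge2:i-m<j<i\}$. Before generating any data, go through $i=2,\dots,n$. If $W_i$ contains no boundary, make $i$ a boundary with probability $1/(2m)$.

We build, by induction on $i$, a process that changes only at boundaries and has the target law on $\mathcal H_i$. Give $(\gamma_1,z_1)$ its target law. At time $i$, let $h_i(\gamma)$ be the target probability of switching to $\gamma\ne\gamma_{i-1}$ given $\mathcal H_{i-1}$. Let $\pi_i$ be the probability, in the process built so far, that $i$ is a boundary given $\mathcal H_{i-1}$. If $i$ is a boundary, switch to $\gamma$ with probability $h_i(\gamma)/\pi_i$, where $0/0=0$. Then draw $z_i$ from $P_{\beta,\gamma_i}$. This reproduces the target law, provided $\sum_\gamma h_i(\gamma)\le\pi_i$.

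If the history has a change point in $W_i$, then $h_i=0$. Suppose it has none. Given the boundaries, the likelihood of the history is a product of observation densities and transition factors. The $j$th transition factor depends on the boundaries only through whether $j$ is one. For $j\in W_i$, it equals $1$ if $j$ is not a boundary and is at most $1$ otherwise.

Whatever the earlier boundaries, the prior probability that $W_i$ contains none is at least $(1-1/(2m))^m\ge1/2$. Its posterior probability is therefore also at least $1/2$. Hence $\pi_i\ge1/(4m)$, as required. Conditioning on the boundaries gives the mixture. ∎

For any estimator and laws $P,P'$, the triangle inequality gives
$$\mathbb E_P\|\hat\beta-\beta\|+\mathbb E_{P'}\|\hat\beta-\beta'\|\ge\|\beta-\beta'\|\{1-\mathrm{TV}(P,P')\}.$$
By Lemma 2, if $P$ and $P'$ come from slow processes with coefficients $\beta$ and $\beta'$, then
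$$\mathrm{TV}(P,P')\le\tfrac12\quad\Longrightarrow\quad\mathcal R^{\rm fix}_{n,m}\ge\|\beta-\beta'\|/4.\tag{3}$$

Now fix regimes $\gamma^1,\dots,\gamma^K$. Let $f_a$ and $f'_a$ be the densities of $P_{\beta,\gamma^a}$ and $P_{\beta',\gamma^a}$. Write $\|h\|_*^2=\int h^2/f_1$ and $\mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $\mathrm{TV}\le\mathsf H$.

The next construction ends a regime just after an observation that looks like a draw from the next regime. The change then appears to have happened one step earlier, and the remaining observations appear to follow a distorted law.

**Lemma 3.** *Suppose that $f_a/f_k\le\Lambda$, $f'_a/f'_k\le\Lambda$ and $\|f'_a-f_a\|_*\le\delta$ for all $a,k$. Suppose also that*
$$f'_1=f_1+\sum_{k=2}^KE_k(f_k-f_1)+\varepsilon,\qquad|E_k|\le\eta,\qquad4K(\Lambda+1)m\eta\le1.$$
*Then there are slow processes with coefficients $\beta,\beta'$ whose data laws satisfy*
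$$\mathsf H^2(P,P')\le4n\|\varepsilon\|_*^2+C_{K,\Lambda}\,nm\eta\delta^2.$$

*Proof.* Write $E_k=E_k^+-E_k^-$ for the positive and negative parts, and put
$$g=f_1-\sum_kE_k^-(f_k-f_1),\qquad g'=f'_1-\sum_kE_k^+(f'_k-f'_1).$$
These are densities, and $g\ge f_1/2$. Moreover,
$$g'-g=\varepsilon-\sum_kE_k^+\{(f'_k-f_k)-(f'_1-f_1)\}.$$
Thus $\mathsf H^2(g,g')\le2\|g'-g\|_*^2\le4\|\varepsilon\|_*^2+16K^2\eta^2\delta^2$.

Generate labels in $\{0,\dots,K\}$ as follows. At a time not already inside an excursion, an excursion of type $k$ starts with probability $\eta$ for each $k\ge2$. If none starts, the label is $0$. An excursion of type $k$ consists of $m+G$ labels $k$ followed by $m$ labels $1$. Here $G\ge1$ is geometric, generated by successive trials with success probability $1/(4m)$.

Given the labels, draw the observations independently, from $g$ at label $0$ and from $f_a$ at label $a\ge1$. Call the resulting law $P$. Define $P'$ from the same labels using $g'$ and $f'_a$. The expected number of nonzero labels is at most $6Knm\eta$, and $\mathsf H^2(f_a,f'_a)\le\Lambda\delta^2$. Convexity and subadditivity of $\mathsf H^2$ give the stated bound.

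It remains to produce $P$ from a slow process. Put $t_k=E_k^-/(1+\sum_aE_a^-)\le\eta$ and $t=\sum_kt_k$. Then
$$f_1=(1-t)g+\sum_kt_kf_k,\qquad\varsigma:=\frac{1-(K-1)\eta}{1-t}\le1.$$
At a time $i$ not already inside an excursion, proceed as follows.

- With probability $\eta-\varsigma t_k$, start an excursion of type $k$ and use regime $\gamma^k$ at once.
- With the remaining total probability $\varsigma$, draw $z_i$ under $\gamma^1$. Then, with probability $t_kf_k(z_i)/f_1(z_i)$, declare that an excursion of type $k$ started at time $i$, and switch to $\gamma^k$ at time $i+1$.

The event that type $k$ starts at $i$ has joint density $\eta f_k(z_i)$. The event that nothing starts has joint density $\{1-(K-1)\eta\}g(z_i)$. During the rest of an excursion, use the regime named by the label. The data then have law $P$.

Change points are at least $m$ apart. Given everything generated up to and including $z_{i-1}$, a change at $i$ has probability at most $\max\{K(\Lambda+1)\eta,1/(4m)\}=1/(4m)$. Hence the process is slow. The same argument produces $P'$. ∎

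The last construction uses frequent small changes. Let $\lambda=1/(8m)$, and define a hidden label process that starts uniformly on $\{1,\dots,K\}$. A time $i\ge2$ is *free* if there was no renewal at times $i-m+1,\dots,i-1$. At a free time, a renewal occurs with probability $\lambda$ and draws a new uniform label. Otherwise the label is kept. For densities $g=(g_1,\dots,g_K)$, let $Q_g$ be the law of observations drawn independently from $g_a$ at label $a$, given the labels. In particular, $Q_{f'}$ comes from a slow process with coefficient $\beta'$.

**Lemma 4.** *There is $c_K>0$ with the following property. Suppose that $|f_a/f_1-1|\le\Delta$ for all $a$, and that*
$$g_a=f_a+\sum_kE_{ak}(f_k-f_a),\qquad|E_{ak}|\le\eta,\qquad\eta(1+m\Delta)\le c_K.$$
*If $\Delta\le c_K/\sqrt{m\log n}$, some slow process with coefficient $\beta$ has a data law $P$ with $\mathrm{TV}(P,Q_g)\le1/8$. If $\Delta\le c_K/m$, some such process has $P=Q_g$.*

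*Proof.* Take all densities relative to $P_{\beta,\gamma^1}$, so that $f_1=1$. Constants in this proof depend only on $K$. We have $g_a=1+O(\Delta)$ and $f_a/g_a=1+O(\eta\Delta)$. Also $g_a=\sum_kL_{ak}f_k$ for a matrix $L=I+O(\eta)$ with unit row sums.

*Step 1: regular histories.* Call an observed history *regular* if
$$\Big|\sum_{j\in J}\log g_a(z_j)\Big|\le1$$
for every $a$ and every interval $J$ of at most $3m$ of its indices. Prefixes of regular histories are regular.

Each summand is $O(\Delta)$. If $\Delta\le c_K/m$ and $c_K$ is small, every history is regular. Given the labels, the summands are independent under $Q_g$, with means
$$\int g_k\log g_a=\int(g_k-1)(g_a-1)+O(\Delta^2)=O(\Delta^2).$$
If $\Delta\le c_K/\sqrt{m\log n}$, Hoeffding's inequality therefore bounds the probability of an irregular history by $2Kn^2\exp\{-c/(m\Delta^2)\}$. This is at most $1/8$ for small $c_K$.

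*Step 2: the reference recursion.* Under $Q_g$, let $q_i$ be the density of $z_1,\dots,z_{i-1}$. Define the joint densities of these observations with three events:

- $\alpha_i(a)$, for label $a$ at time $i$;
- $u_i(a)$, for label $a$ at time $i-1$ with $i$ free;
- $v_i=\lambda\sum_au_i(a)/K$, for a renewal at $i$ with any one specified label.

Regard $\alpha_i$, $u_i$ and $\mathbf 1=(1,\dots,1)$ as row vectors. Let $G_i=\mathrm{diag}\{g_a(z_i)\}$ and $A_i=\mathrm{diag}\{f_a(z_i)\}$. With $j$ ranging over $\max(2,i-m+1)\le j<i$, we have
$$u_i=\alpha_{i-1}G_{i-1}-\sum_jv_j\mathbf 1G_j\cdots G_{i-1},\qquad\alpha_i=\alpha_{i-1}G_{i-1}-\lambda u_i+v_i\mathbf 1.\tag{4}$$

We claim that, on regular histories,
$$u_i(a)\ge cq_i\quad\text{for every }a.\tag{5}$$
Let $W=\{\max(1,i-3m),\dots,i-1\}$. If $i\le3m+1$, consider the event of starting at $a$ and having no renewal before $i$. Its probability is at least $(1-\lambda)^{3m}/K$.

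If $i>3m+1$, condition on the hidden path before $W$. Consider the event that $W$ contains exactly one renewal, at a time no later than $i-m$ and with label $a$. The times from $i-2m$ on are free until the first renewal in $W$. The event therefore has probability at least $\{1-(1-\lambda)^m\}(1-\lambda)^{3m}/K$.

In both cases the probability is bounded below, and the event implies the one defining $u_i(a)$. Any hidden path has at most four constant pieces in $W$. The likelihood of the observations in $W$ thus lies in $[e^{-4},e^4]$ for every path. Bayes' formula gives (5).

*Step 3: the matching recursion.* Define
$$\tilde\alpha_i=\alpha_iL,\qquad\tilde u_i=\tilde\alpha_{i-1}A_{i-1}-\sum_jv_j\mathbf 1A_j\cdots A_{i-1},\qquad o_i=\tilde\alpha_{i-1}A_{i-1}+v_i\mathbf 1-\tilde\alpha_i.$$
The entries of $\tilde\alpha_i$ and those of $\tilde\alpha_{i-1}A_{i-1}$ both sum to $q_i$. Hence the entries of $o_i$ sum to $Kv_i$. Writing $A=A_{i-1}$ and $G=G_{i-1}$, equation (4) gives
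$$o_i-\lambda u_i=\alpha_{i-1}(LA-GL)+(\lambda u_i-v_i\mathbf 1)(L-I).$$
The matrix in the first term is small, because
$$LA-GL=(A-G)+(L-I)(A-I)-(G-I)(L-I)=O(\eta\Delta).$$
We also have $q_{i-1}\le2q_i$. A product of at most $m$ ratios $f_a/g_a$ equals $1+O(m\eta\Delta)$, and each entry of the sum over $j$ in (4) is at most $q_i$. Therefore
$$m(o_i-\lambda u_i)=O(\eta+m\eta\Delta)\,q_i,\qquad\tilde u_i-u_i=O(\eta+m\eta\Delta)\,q_i.$$
For small $c_K$, (5) now shows that on regular histories
$$\tilde u_i(a)>0,\qquad0\le o_i(a)/\tilde u_i(a)\le2\lambda=1/(4m).$$

*Step 4: the process.* Draw the first label from the probability vector $\tilde\alpha_1=\mathbf 1L/K$. At label $a$, use regime $\gamma^a$ with coefficient $\beta$. At a free time $i$ with previous label $a$, renew with probability $o_i(a)/\tilde u_i(a)$ if the observed past is regular, and with probability zero otherwise. A renewal draws a uniform label. This process is slow.

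By induction, its three joint densities on regular histories are $\tilde\alpha_i$, $\tilde u_i$ and $v_i$. Indeed, if this holds before time $i$, the mass that is free at $i$ is $\tilde u_i$. The mass that renews is then $o_i$, with total $Kv_i$, so each label receives $v_i$. The new label vector is $\tilde\alpha_{i-1}A_{i-1}-o_i+v_i\mathbf 1=\tilde\alpha_i$.

The density of a regular complete history is thus $\sum_a\tilde\alpha_n(a)f_a(z_n)=q_{n+1}$, which is its density under $Q_g$. Step 1 completes the proof. ∎

### A.3 Lower bounds

**Proof of Theorem 2.** Theorem 1 gives the upper bound. Fix interior points $\beta$ and $\nu$. A constant regime and two coefficients at distance $cn^{-1/2}$ give the lower bound $cn^{-1/2}$ through (3). It remains to treat $\alpha<1/2$.

*Truncation.* Put $B=\log n$, and let $\bar p_\theta$ be $p_\theta$ conditioned on $|y|\le B$. Since $b$ is finite on $\mathbb R$, we have $P_\theta(|y|>B)\le Cn^{-2}$ uniformly for $\theta$ in a compact set. We construct slow processes for the truncated family. To transfer them to the original family, use the same switching rules and stop switching after the first $|y_i|>B$. The processes remain slow, and their laws change by $O(1/n)$ in total variation.

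*A linear relation between the two models.* For fixed $z$, let
$$\phi(s,t)=e^{sx_1}\,\bar p_{x^\top\beta+\nu+t/B}(y).$$
The truncated family is exponential with $|y|\le B$, so $|\partial_\theta^j\bar p_\theta|\le C_jB^j\bar p_\theta$. For bounded $(s,t)$, the function $\phi$ is therefore comparable to $\phi(0,0)$. Each of its derivatives is $O(1)\phi(0,0)$, uniformly in $z$ and $n$.

Let $\beta'$ be $\beta$ with its first coordinate increased by $\delta/B$. This replaces $\phi(s,t)$ by $\phi(s,t+\delta x_1)$. Fix an integer $r\ge2$, and suppose that $0<\delta\le\Delta^2$ and $\Delta\to0$. Since $\partial_s\phi=x_1\phi$, Taylor's theorem gives
$$\phi(s,t+\delta x_1)=\phi(s,t)+\sum_{j=1}^{r-1}\frac{\delta^j}{j!}\partial_s^j\partial_t^j\phi(s,t)+O(\Delta^{2r})\phi(0,0).\tag{6}$$

Enumerate the grid $\{0,\Delta,\dots,(2r-1)\Delta\}^2$ as $(s_a,t_a)$, $1\le a\le K=4r^2$, starting at the origin. Lagrange interpolation on this grid reproduces every polynomial of total degree less than $2r$. Apply it to the Taylor polynomial of $\phi$ of degree $2r-1$ at $(s_a,t_a)$, and differentiate. For $j<r$ this yields
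$$\Delta^{2j}\partial_s^j\partial_t^j\phi(s_a,t_a)=\sum_kC^{(j)}_{ak}\phi(s_k,t_k)+O(\Delta^{2r})\phi(0,0),$$
with coefficients bounded in terms of $r$ alone.

Take the regimes $\gamma^a=(F_{s_a},\nu+t_a/B)$. Substitute the last display into (6) and normalize by $\int e^{s_ax_1}dF$. This gives $f'_a=f_a+\sum_kE_{ak}f_k+O(\Delta^{2r})f_1$ with $|E_{ak}|\le C\delta/\Delta^2$. Integration shows that $\sum_kE_{ak}=O(\Delta^{2r})$. Hence
$$f'_a=f_a+\sum_kE_{ak}(f_k-f_a)+\varepsilon_a,\qquad|E_{ak}|\le\eta:=\frac{C\delta}{\Delta^2},\qquad|\varepsilon_a|\le C\Delta^{2r}f_1.\tag{7}$$
We also have $|f_a/f_1-1|\le C\Delta$ and $|f'_a-f_a|\le C\delta f_1$.

*The cube-root term.* Fix $\zeta>0$ and take
$$\Delta=n^{-\zeta},\qquad r>1/\zeta,\qquad\delta=\Delta^2(nm)^{-1/3}.$$
Then $m\eta$, $n\|\varepsilon_1\|_*^2$ and $nm\eta\delta^2$ all tend to zero. Lemma 3, applied to the first row of (7), and (3) give
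$$\mathcal R^{\rm fix}_{n,m}\ge\frac{n^{-2\zeta}(nm)^{-1/3}}{4\log n}$$
for large $n$. Here $\zeta$ is arbitrary.

*The third term.* Take
$$\Delta=\frac1{\sqrt m\log n},\qquad r>1/\alpha,\qquad\delta=\frac{\Delta}{m\log n}.$$
Then $\delta\le\Delta^2$ and $\eta(1+m\Delta)\to0$. For large $n$, Lemma 4 applies to $g_a=f'_a-\varepsilon_a$, with $C\Delta$ in place of $\Delta$. Moreover, $\mathrm{TV}(Q_g,Q_{f'})\le Cn\Delta^{2r}\to0$. By (3),
$$\mathcal R^{\rm fix}_{n,m}\ge\tfrac14m^{-3/2}(\log n)^{-3}$$
for large $n$. The three lower bounds give the exponent $e(\alpha)$. ∎

**Proof of Theorem 3.** Fix interior points $\beta\ne0$ and $\nu^1$. Let $\beta'=(1+\delta)\beta$ for small $\delta>0$, and use regimes $\gamma^k=(F,\nu^k)$. Likelihood ratios between regimes are at most $\Lambda=\exp(\overline\beta_0-\underline\beta_0)$.

Put $t=x^\top\beta$ and $\pi=\sigma(t+\nu^1)$. The bounds $|\sigma'(u)|,|\sigma''(u)|\le e^{-|u|}$ and $\pi(1-\pi)\ge ce^{-|t|}$, with Taylor's theorem, give
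$$\|f'_a-f_a\|_*\le C\delta,\qquad\|f'_1-f_1-\delta t(y-\pi)f_1\|_*\le C\delta^2.\tag{8}$$
In particular, a constant regime gives $\mathcal R^{\rm fix}_{n,m}\ge cn^{-1/2}$. Direct calculation also gives
$$\frac{f_k}{f_1}-1=(y-\pi)\frac{s_k}{1+s_k\pi},\qquad s_k=e^{\nu^k-\nu^1}-1.$$

Consider the functions $\pi\mapsto s/(1+s\pi)$ for $s$ near zero. Their closed linear span in $C[0,1]$ contains their derivatives in $s$ at zero, and hence every polynomial. Their span is therefore dense in $L^2$ of the law of $\pi$. The function $t=\mathrm{logit}(\pi)-\nu^1$ belongs to this $L^2$ space.

By (8), for each $\zeta>0$ there are finitely many intercepts $\nu^k$ and numbers $e_k$, not depending on $\delta$, such that
$$f'_1=f_1+\sum_k\delta e_k(f_k-f_1)+\varepsilon,\qquad\|\varepsilon\|_*\le\zeta\delta+C\delta^2.$$
If $F$ has finite support, the $L^2$ space is finite-dimensional and we may take $\zeta=0$. Whenever $m\delta\le c_\zeta$, Lemma 3 gives slow processes with
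$$\mathsf H^2(P,P')\le4n(\zeta\delta+C\delta^2)^2+C_\zeta\,nm\delta^3.\tag{9}$$

(i) Fix $A>0$, and take $\delta=A/\sqrt n$ and $\zeta=1/(8A)$. If $m=o(\sqrt n)$, the right side of (9) tends to $1/16$. By (3), $\liminf\sqrt n\,\mathcal R^{\rm fix}_{n,m}\ge A\|\beta\|/4$. Since $A$ is arbitrary, the first claim follows. The same argument along a subsequence shows that $\liminf m/\sqrt n>0$ is necessary for the root-$n$ rate. Theorem 1 shows that it is sufficient.

(ii) For $m>\sqrt n$ the bound $cn^{-1/2}$ suffices. For $m\le\sqrt n$, take $\zeta=0$ and $\delta=c_0(nm)^{-1/3}$. Then $m\delta\le c_0$, $n\delta^4\le c_0^4$ and $nm\delta^3=c_0^3$. For small $c_0$, (9) and (3) prove the lower bound. If $m\ge n^{2/7}(\log n)^{3/7}$, the last term in Theorem 1 is $O\{(nm)^{-1/3}\}$, so the bounds match.

(iii) Take $K=3$ and $\nu^a=\nu^1+(a-1)\Delta$. A joint density with covariate law $F$ is an affine function of the vector of success probabilities at $x=0$ and $x=1$. Under $\beta$, this vector is
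$$\Gamma(\nu)=\big(\sigma(\nu),\sigma(\nu+\beta)\big),$$
and
$$\det(\Gamma',\Gamma'')=2\sigma'(\nu)\sigma'(\nu+\beta)\{\sigma(\nu)-\sigma(\nu+\beta)\}\ne0.$$
For small $\Delta$, the vectors
$$\frac{\Gamma(\nu^2)-\Gamma(\nu^1)}{\Delta},\qquad\frac{\Gamma(\nu^3)-2\Gamma(\nu^2)+\Gamma(\nu^1)}{\Delta^2}$$
therefore form a matrix with uniformly bounded inverse.

Replacing $\beta$ by $\beta'$ moves each $\Gamma(\nu^a)$ by $O(\delta)$. This displacement is thus a combination of the three vectors $\Gamma(\nu^k)$ whose coefficients are $O(\delta/\Delta^2)$ and sum to zero. Consequently,
$$f'_a=f_a+\sum_kE_{ak}(f_k-f_a),\qquad|E_{ak}|\le\eta:=C\delta/\Delta^2,$$
with no remainder. Also $|f_a/f_1-1|\le C\Delta$.

Let $\ell=\min(m,\log n)$, $\Delta=c_1/\sqrt{m\ell}$ and $\delta=c_2\Delta/m$. Since $m\Delta\ge c_1$, we have $\eta(1+m\Delta)\le Cc_2(1+1/c_1)$. Choose $c_1$ small and then $c_2$ small. Lemma 4 applies with $g=f'$, and (3) gives the risk bound.

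Finally, repeat this choice with $\ell=m$. Then $\delta=c_1c_2m^{-2}$ does not depend on $n$, and Lemma 4 gives $P=Q_{f'}$. This law belongs to both $\mathcal P_{n,m}(\beta)$ and $\mathcal P_{n,m}(\beta')$. ∎
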